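# A SHORT PROOF OF THE TWO-TO-THREE-BLOCK SEPARATION FOR QUADRATIC IN-CONTEXT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A protected-label bilinear Transformer needs width $\Theta(d^2)$ to learn quadratic functions on $\mathbb{R}^d$ in context with two blocks, but only $\Theta(d)$ with three (Anonymous, 2026). How much machinery does this theorem require? We give a short, self-contained proof with no loss in any constant. The lower bound follows from Bessel's inequality and a dimension count, without eigenvalues or low-rank operator approximation. Regrouping the kernel gives a smaller three-block circuit, of width $2d+2$ instead of $2d+5$. One identity for homogeneous polynomials gives its exact risk, replacing a calculation with Gaussian moments of order eight.

## 1 INTRODUCTION

In in-context learning (ICL), a network with fixed weights receives labeled examples and predicts the label of a new input. Regression tasks make it possible to ask exactly which architectures can do this (Garg et al., 2022). For quadratic tasks in $d$ variables, Sun et al. (2026) showed that one bilinear Transformer block succeeds if its tokens can hold all $N=\binom{d+2}{2}$ monomials. Anonymous (2026) then found the depth at which quadratic width stops being necessary: two blocks still need it, and three do not.

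The original proof of the lower bound is spectral. Task coefficients are independent in the monomial basis, while error is measured in a Gaussian norm for which monomials are not orthogonal. That proof handles the mismatch by bounding the error by an eigenvalue tail of the monomial Gram matrix, which it then diagonalizes.

We observe that the mismatch can be removed at the price of one dimension. After centering, the nonconstant monomials are orthogonal and have norm at least one. Prediction error therefore dominates ordinary Euclidean error in the nonconstant coefficients, and these coefficients form a standard Gaussian vector. It remains to count the directions that a two-block network misses, each of which costs one unit of error.

**Our contributions.** The separation theorem is due to Anonymous (2026). We simplify each of the three parts of its proof.

- **A lower bound by counting dimensions.** A single orthogonal projection gives the bound for both one and two blocks (Section 4).
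- **A smaller circuit.** One working vector and one working scalar suffice to evaluate the kernel estimator (Section 5.1).
- **The exact risk from homogeneity.** Each monomial's contribution is its second moment times a factor depending only on its degree, so the calculation has three terms (Section 5.2).

### 1.1 Related work

**The original separation.** Anonymous (2026) gives the only earlier proof known to us, and we keep three of its ideas. First, fixing the label–feature moments of the first block confines a two-block prediction to $2w+2$ dimensions. Second, a three-block circuit can copy labels, form a matrix–vector product, and then take an inner product. Third, the resulting estimator is unbiased, so its risk is a variance. We prove all three here. Section 3.1 lists the steps that we replace.

**Bilinear Transformers and linear attention.** The model comes from Sun et al. (2026). They also use the orthonormal quadratic basis of Section 2.1, in a dimension argument for one block, where the features do not depend on the task. The description of linear attention as a context-dependent linear map on tokens is standard; see Vladymyrov et al. (2024).

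**Gaussian tools.** Splitting a Gaussian vector into observed and unobserved components is a basic device of average-case complexity (Wasilkowski & Woźniakowski, 1984). The identity used in Section 5.2 is also classical. It combines Gaussian integration by parts (Stein, 1981) with Euler's formula for homogeneous functions.

## 2 PROBLEM SETUP

### 2.1 Quadratic tasks

Let $\phi_0=1,\phi_1,\dots,\phi_{N-1}$ be the monomials of degree at most two on $\mathbb{R}^d$. A task is a function $f_\theta=\sum_k\theta_k\phi_k$ with $\theta\sim\mathcal N(0,I_N)$. The context inputs $x_1,\dots,x_n$ and the query $q$ are drawn from $\mathcal N(0,I_d)$, independently of each other and of $\theta$. The labels are $y_i=f_\theta(x_i)$. We abbreviate $\frac1n\sum_{i=1}^n$ to $\operatorname{avg}_i$.

Norms and inner products of functions are taken in $L^2=L^2(\mathcal N(0,I_d))$. Put $\psi_0=1$. For $k\ge1$, put $\psi_k=(\phi_k-\mathbb E\phi_k)/\sigma_k$, where $\sigma_k\in\{1,\sqrt2\}$ is the standard deviation of $\phi_k$. In the coordinates of a single input $x$, these functions are

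$$
1,\qquad x_j,\qquad (x_j^2-1)/\sqrt2,\qquad x_jx_l\quad(j<l). \tag{1}
$$

They form an orthonormal basis of the quadratic polynomials, because the coordinates are independent and have first four moments $0,1,0,3$.

### 2.2 Protected-label blocks

A token is a vector in $\mathbb{R}^{w+1}$ with $w\ge d+1$ feature coordinates and one label coordinate. Let $e_y$ be the unit vector of the label coordinate. Context tokens start at $(1,x_i,0,\dots,0,y_i)$, and the query token starts at $(1,q,0,\dots,0,0)$. A block applies two maps to every token $z$, in this order:

$$
\mathsf{FF}(z)=z+(W_0z)\odot(W_1z), \tag{2}
$$

$$
\mathsf{Attn}(z)=z+\operatorname{avg}_i\,(Pz_i)(z_i^\top Qz)=(I+PSQ)z,\qquad S=\operatorname{avg}_i z_iz_i^\top. \tag{3}
$$

Here $\odot$ is the entrywise product, and $z_1,\dots,z_n$ are the context tokens entering the attention sublayer. Each block has its own four $(w+1)\times(w+1)$ matrices. Label protection means that $W_0$ and $W_1$ have zero label row and zero label column; $P$ and $Q$ are unrestricted. Since $S$ omits the query token, context tokens never depend on $q$.

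### 2.3 Relative risk and minimum width

The prediction $\widehat f(q)$ is minus the final label coordinate of the query token. For a fixed context it is a polynomial in $q$, so $\widehat f\in L^2$. The relative risk is

$$
\mathcal R_n=\frac{\mathbb E\|\widehat f-f_\theta\|^2}{V},\qquad V=\mathbb E\|f_\theta\|^2=\sum_k\|\phi_k\|^2=N+2d.
$$

Weights may depend on $d$, $w$, $n$ and the number of blocks $L$, but not on the task or the inputs. Let $W^\star(d,L,n,\varepsilon)$ be the least width at which the infimum of $\mathcal R_n$ over $L$-block networks is at most $\varepsilon$.

## 3 THE SEPARATION THEOREM

The following is Theorem 3.1 of Anonymous (2026), with a slightly smaller width allowed in part 2.

**Theorem 3.1 (Two blocks versus three).** *Let $d,n\ge1$.*

1. *Any network of width $w$ with one or two blocks has*
$$
\mathcal R_n\ge\frac{\max\{N-3w-3,\,0\}}{N+2d}.
$$

2. *At every width $w\ge 2d+2$, and in particular at $w=2d+5$, some three-block network with weights independent of $n$ computes*
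$$
\widehat f(q)=\operatorname{avg}_i y_iK(x_i,q),\qquad K(x,q)=1+x^\top q+\tfrac12\big((x^\top q)^2-\|x\|^2-\|q\|^2+d\big) \tag{4}
$$
*for all real inputs and labels. On the tasks of Section 2.1, it has*
$$
\mathcal R_n=\frac{\alpha_d}{n},\qquad \alpha_d=N+4d+7+\frac{2d-8}{V}.
$$

3. *If its last matrix $Q_3$ is scaled by $n/(n+\alpha_d)$, the risk becomes $\alpha_d/(n+\alpha_d)$.*

Section 4 proves part 1, and Section 5 proves parts 2 and 3. Appendix A deduces the width threshold.

**Corollary 3.2 (Width at fixed risk).** *Fix $\varepsilon\in(0,1)$. As $d\to\infty$, uniformly over $n\ge5N/\varepsilon$, the width $W^\star(d,L,n,\varepsilon)$ is $\Theta(d^2)$ for $L\in\{1,2\}$ and $\Theta(d)$ for $L\ge3$.*

### 3.1 How the proof becomes shorter

| Step | Anonymous (2026) | This proof |
|---|---|---|
| Two-block prediction space | Coordinate expansion and a measurable projection (Appendix H.2) | A divisibility argument; no measurable choice is needed |
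| From dimension to error | Hilbert–Schmidt low-rank approximation (Lemma H.1) and the full Gram spectrum (Appendix A) | Bessel's inequality and a dimension count |
| Circuit workspace | One $d$-vector and four scalars (Appendix B) | One $d$-vector and one scalar |
| Exact risk | Radial–angular decomposition, moments through order eight, and division of a quartic in $d$ (Appendix C) | One homogeneity identity and a three-term sum |

The spectral route also gives an intermediate eigenvalue-tail bound that is slightly sharper than part 1. That bound is not part of the theorem, and we do not derive it.

## 4 WHY TWO BLOCKS MISS MOST TASK DIRECTIONS

A block with zero weights is the identity, so it suffices to treat two blocks. Fix the network and the context inputs. After the first feed-forward map, the tokens are $(v(x_i),y_i)$ and $(v(q),0)$. By label protection, the polynomial map $v:\mathbb{R}^d\to\mathbb{R}^w$ does not depend on the task. Define

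$$
D=\big\{\xi\in\mathbb{R}^N:\ \xi_0=0,\ \ \operatorname{avg}_i f_\xi(x_i)\,v(x_i)=0\big\}.
$$

This subspace is cut out by $w+1$ linear equations, so $\dim D\ge N-w-1$. Moving the task along $D$ keeps the prediction in a small space. The next lemma is a form of Lemma 4.1 of Anonymous (2026).

**Lemma 4.1 (Predictions along $D$).** *For each $\mu\in\mathbb{R}^N$, there is a space $U$ of polynomials with $\dim U\le2w+2$ that contains the prediction $\widehat f$ for every task $\theta\in\mu+D$.*

*Proof.* Let $S(\theta)$ be the matrix $S$ of the first attention. Its blocks are $\operatorname{avg}_i v(x_i)v(x_i)^\top$, $\operatorname{avg}_i y_iv(x_i)$ and $\operatorname{avg}_i y_i^2$. Only the last varies on $\mu+D$, so $S(\theta)=S(\mu)+he_ye_y^\top$ for a scalar $h=h(\theta)$. By (3), the query leaves the first block as $\nu(q)+ha(q)p$, where

$$
\nu(q)=(I+P_1S(\mu)Q_1)\,(v(q),0),\qquad a(q)=e_y^\top Q_1\,(v(q),0),\qquad p=P_1e_y.
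$$

These three objects do not depend on $\theta$, and $\nu$ and $a$ are linear in $v$.

The expression $\mathsf{FF}_2(z+sp)-\mathsf{FF}_2(z)$ has degree at most two in $(z,s)$ and vanishes at $s=0$. It is therefore $s$ times an affine function of $(z,s)$. Substitute $z=\nu(q)$ and $s=ha(q)$. The coordinates of the affine factor then lie in $\operatorname{span}\{1,v_1,\dots,v_w\}$. Hence, after $\mathsf{FF}_2$, every coordinate of the query token lies in

$$
U=\operatorname{span}\big\{\mathsf{FF}_2(\nu)_1,\dots,\mathsf{FF}_2(\nu)_{w+1},\ a,\ av_1,\dots,av_w\big\}.
$$

The second attention multiplies this token by a matrix independent of $q$, so $\widehat f\in U$. $\square$

To pass from functions to coefficients, define a linear map $J:L^2\to\mathbb{R}^N$ by

$$
(JF)_0=0,\qquad (JF)_k=\langle F,\psi_k\rangle/\sigma_k\quad(k\ge1).
$$

It has two properties:

$$
\|JF\|\le\|F\|,\qquad Jf_\theta=\theta-\theta_0e_0. \tag{5}
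$$

The first follows from Bessel's inequality and $\sigma_k\ge1$. The second holds because $f_\theta$ differs from $\sum_{k\ge1}\sigma_k\theta_k\psi_k$ by a constant.

*Proof of Theorem 3.1, part 1.* Write $\theta=\mu+\xi$ with $\mu\in D^\perp$ and $\xi\in D$. The two components are independent, and $\xi$ is a standard Gaussian vector in $D$. Fix $\mu$, take $U$ from Lemma 4.1, and let $\Pi$ be the orthogonal projection onto

$$
H=D\cap(JU)^\perp,\qquad \dim H\ge(N-w-1)-(2w+2)=N-3w-3.
$$

The space $H$ does not depend on $\xi$. Since $\widehat f\in U$, we have $\Pi J\widehat f=0$. Since $\mu$ and $e_0$ are orthogonal to $D$, we have $\Pi Jf_\theta=\Pi\xi$. Thus (5) gives

$$
\mathbb E_\xi\|f_\theta-\widehat f\|^2\ \ge\ \mathbb E_\xi\|\Pi J(f_\theta-\widehat f)\|^2\ =\ \mathbb E_\xi\|\Pi\xi\|^2\ =\ \dim H\ \ge\ N-3w-3.
$$

Integrate the two ends of this inequality over $\mu$ and then over the context inputs, and divide by $V$. Neither end involves $U$, so $U$ need not be chosen measurably. The risk is also nonnegative, which completes the bound. $\square$

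**Remark 4.2 (Where label protection is used).** The only property of $\mathsf{FF}_2$ used above is that it has degree at most two. The bound therefore holds even if $\mathsf{FF}_2$ is an arbitrary quadratic map of the whole token, label included.

## 5 EVALUATING THE KERNEL WITH THREE BLOCKS

### 5.1 A circuit with one working scalar

Regroup the kernel in (4) as

$$
2K(x,q)=(x^\top q)(2+x^\top q)+\big(d+2-\|x\|^2\big)-\|q\|^2.
$$

Set $m(x)=\operatorname{avg}_i y_ix_i(2+x_i^\top x)\in\mathbb{R}^d$ and $\beta(x)=d+2-\|x\|^2$. The desired output is then

$$
\operatorname{avg}_i y_iK(x_i,q)=\tfrac12\operatorname{avg}_i\big(q^\top m(q)+y_i\beta(x_i)-y_i\|q\|^2\big). \tag{6}
$$

We prepare these three terms and let the last attention add them.

Write a token as $(c,u,t,b,y)$, with $u,t\in\mathbb{R}^d$, scalars $c$ and $b$, and label $y$. This uses $2d+2$ feature coordinates; any further ones stay zero. A token with input $x$ starts at $(1,x,0,0,y)$, where $(x,y)=(q,0)$ for the query.

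By (2), a feed-forward map can add to each feature a product of two linear forms in the features. By (3), attention can add the average of a linear function of $z_i$ times a scalar bilinear form in $(z_i,z)$. Every increment below has the required form, with the bilinear form shown in square brackets. Increments use the values at the start of their sublayer, and $\mathbf 1$ is the all-ones vector.

| Sublayer | Increments | $(u,t,b)$ afterwards, at every token |
|---|---|---|
| $\mathsf{FF}_1$ | $\Delta t=u\odot u$ | $(x,\ x\odot x,\ 0)$ |
| $\mathsf{Attn}_1$ | $\Delta b=\operatorname{avg}_i c_i\,[c_i\,y]$ | $(x,\ x\odot x,\ y)$ |
| $\mathsf{FF}_2$ | $\Delta t=u\odot(b\mathbf 1-u)$, $\ \Delta b=b\,((d+1)c-\mathbf 1^\top t)$ | $(x,\ yx,\ y\beta(x))$ |
| $\mathsf{Attn}_2$ | $\Delta t=\operatorname{avg}_i t_i\,[2c_ic+u_i^\top u]$ | $(x,\ yx+m(x),\ y\beta(x))$ |
| $\mathsf{FF}_3$ | $\Delta u=u\odot(u-c\mathbf 1)$, $\ \Delta t=t\odot(u-c\mathbf 1)$ | $(x\odot x,\ x\odot(yx+m(x)),\ y\beta(x))$ |

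None of these steps changes $c=1$ or the label, and no feed-forward step reads the label. The query now has $\mathbf 1^\top t=q^\top m(q)$ and $\mathbf 1^\top u=\|q\|^2$, while context token $i$ has $b_i=y_i\beta(x_i)$. Let $\mathsf{Attn}_3$ add

$$
\Delta y=\operatorname{avg}_i c_i\,\Big[-\tfrac12\big(c_i\,\mathbf 1^\top t+b_i\,c-y_i\,\mathbf 1^\top u\big)\Big].
$$

At the query this is minus (6), which proves (4) for all inputs and labels. No weight depends on $n$. The query label is zero until this last step, so scaling $Q_3$ by $s$ scales the prediction by $s$.

### 5.2 Why the exact risk has three terms

Summing products over the basis (1) gives

$$
\sum_k\psi_k(x)\psi_k(q)=1+x^\top q+\tfrac12\sum_j(x_j^2-1)(q_j^2-1)+\sum_{j<l}x_jx_lq_jq_l=K(x,q).
$$

For fixed $\theta$, the random functions $Y_i=f_\theta(x_i)K(x_i,\cdot)$ are independent and identically distributed. By orthonormality,

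$$
\mathbb EY_i=\sum_k\langle f_\theta,\psi_k\rangle\psi_k=f_\theta,\qquad \|Y_i\|^2=f_\theta(x_i)^2K(x_i,x_i).
$$

The predictor $s\operatorname{avg}_iY_i$ thus has squared bias $(1-s)^2\|f_\theta\|^2$ and variance $s^2(\mathbb E\|Y_1\|^2-\|f_\theta\|^2)/n$. Averaging over $\theta$ gives

$$
\mathcal R_n=(1-s)^2+\frac{s^2}{n}\Big(\frac BV-1\Big),\qquad B=\sum_k\mathbb E\big[\phi_k(X)^2K(X,X)\big], \tag{7}
$$

where $X\sim\mathcal N(0,I_d)$ and $K(x,x)=\tfrac12(d+2+\|x\|^4)$.

To evaluate $B$, let $g$ be a homogeneous polynomial of degree $r$. Gaussian integration by parts, $\mathbb E[X_jF(X)]=\mathbb E[\partial_jF(X)]$, and Euler's formula, $\sum_jx_j\partial_jg=rg$, give

$$
\mathbb E\big[\|X\|^2g(X)\big]=\sum_j\mathbb E\big[\partial_j(x_jg)(X)\big]=(d+r)\,\mathbb Eg(X).
$$

Applying this to $\|x\|^2g$ and then to $g$ yields

$$
\mathbb E\big[g(X)K(X,X)\big]=\tfrac12\big(d+2+(d+r)(d+r+2)\big)\,\mathbb Eg(X).
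$$

For $r=0,2,4$, the factor equals $N$, $N+2d+4$ and $N+4d+12$. The polynomials $\phi_k^2$ of these three degrees have total expectations $1$, $d$ and $V-d-1$. Therefore

$$
\begin{aligned}
B&=N+(N+2d+4)\,d+(N+4d+12)(V-d-1)\\
&=(N+4d+12)V-(2d^2+12d+12)\\
&=(N+4d+8)V+2d-8,
\end{aligned}
$$

where the last line uses $4V=2d^2+14d+4$. Hence $B/V-1=\alpha_d$.

In (7), the choice $s=1$ gives risk $\alpha_d/n$, and the choice $s=n/(n+\alpha_d)$ gives risk $\alpha_d/(n+\alpha_d)$. This proves parts 2 and 3 of Theorem 3.1. $\square$

## 6 CONCLUSION

The two-block lower bound is a count of task directions. Out of $N$, we give up one for the constant term, $w$ for the label–feature moments seen by the first attention, and $2w+2$ for the functions available at the query. Each remaining direction contributes one unit of squared error, however long the context is. A third block escapes this count because it can multiply the query by a vector returned by the second attention, and width $2d+2$ is enough to do so.

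## AI USE STATEMENT

This note was written by an AI model. Its proofs have not been checked by a proof assistant or by numerical experiments.

## REPRODUCIBILITY STATEMENT

Sections 2, 4 and 5 contain the entire proof of Theorem 3.1. The argument assumes no lemma from the cited papers and relies on no computation beyond what is displayed.

## A PROOF OF COROLLARY 3.2

Since $2d-8<V$ and $d+2\le N$, we have $\alpha_d<5N$. The estimator (4) therefore has risk at most $\varepsilon$ whenever $n\ge5N/\varepsilon$.

For $L\ge3$, append identity blocks to the circuit of Section 5.1. This gives $d+1\le W^\star\le2d+2$.

For $L\in\{1,2\}$, part 1 of Theorem 3.1 gives

$$
W^\star\ge\tfrac13\big((1-\varepsilon)N-2\varepsilon d-3\big)=\Omega(d^2).
$$

For the matching upper bound, we use a full-feature block of width $N$, as in Sun et al. (2026). Its feed-forward map writes each degree-two monomial into a separate empty coordinate, so the features become $\phi(x)=(\phi_k(x))_k$. Each $\psi_k$ is a linear combination of monomials, so $K(x,q)=\phi(x)^\top\Gamma\phi(q)$ for a fixed matrix $\Gamma$. Attention with $P=e_ye_y^\top$ and $Q=\operatorname{diag}(-\Gamma,0)$ then computes (4). Adding an identity block when $L=2$, we obtain $W^\star\le N$. $\square$
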